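# RANDOM DELAYS AND THE NECESSITY OF WEIGHT FUNCTIONS IN MARKOV RENEWAL DECISION PROCESSES WITH UNBOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With unbounded rewards, an expected discounted return may be finite because the absolute rewards grow slowly, or because large rewards of opposite sign cancel. Harrison developed a theory for each case, and showed by one example that the second can fail when transition times vary. This paper determines how much cancellation can survive such variation. In a countable state, finite action process with bounded branching, each state is assigned a delay, once and for all, independently from an arbitrary bounded non-degenerate distribution. It is shown that almost surely the exponential growth rate of the expected discounted absolute rewards exceeds that of the signed rewards by a factor of at most √κ, where κ is the growth rate of the set of reachable states and both reward rates are truncated below at the discount factor. The constant is best possible for every κ and every delay distribution. For subexponential growth, as in queueing models with bounded jumps, the two rates agree. The weight function condition of Lippman and Wessels is then necessary as well as sufficient for the returns of stationary policies to converge at a common geometric rate. Topologically generic delays are shown to destroy cancellation whatever the value of κ.

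## 1. Introduction

The contraction theory of discounted dynamic programming was developed by Blackwell [2] and Denardo [3] for bounded rewards. Harrison [4] extended it in two ways. In section 2 of his report, the expected one-step increase of the *absolute* reward is bounded above. This approach carries over to Markov renewal decision processes, and it grew into the weighted supremum norm theory of Lippman [6], Wessels [14], and van Nunen and Wessels [8]. In section 4 of the report, the expected one-step change of the *signed* reward is bounded. Absolute rewards may then grow at any speed, and returns are finite through cancellation. Van Nunen [7] combined this idea with weighted norms.

Harrison observed that his second approach does not carry over to the Markov renewal case. His example is a martingale on a binary tree, with transition times matched to the signs of its increments. The example leaves open whether such matching is needed. If the transition times are perturbed without any knowledge of the rewards, does the cancellation survive?

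We show that the answer depends on the growth rate $\kappa$ of the state space. Let $\rho$ and $\rho^*$ be the growth rates of the expected discounted signed and absolute rewards, as defined in section 2. With equal transition times, $\rho^*/\rho$ can be arbitrarily large or infinite. After independent random delays, however small, we prove that almost surely

$$\rho\le\rho^*\le\sqrt\kappa\,\rho .$$

No assumption is made on the rewards. The delay distribution may be two-valued, and the decision-maker may see all the delays before choosing a policy. Since a contracting weight function exists exactly when $\rho^*<1$, this is a converse to the weighted norm theory.

The earlier converses known to us concern non-negative quantities. Van Hee and Wessels [5] characterize the existence of weight functions through drift, lifetimes and a spectral radius. Peng, Stachurski and Yeh [11], in a general treatment of state-dependent discounting, show that their spectral condition is necessary in finite models with positive rewards. The issue here is different: absolute convergence has to be deduced from the convergence of a signed series.

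The argument runs as follows. A delay at a state lowers the return if that state has positive value, and raises it otherwise. We first show that these directions of improvement behave like independent fair signs. This is an instance of the bijectivity of the outmap of a unique sink orientation (Stickney and Watson [12], Szabó and Welzl [13]), and we give a direct proof. It allows the classical square root bound on the total influence of a monotone function (see [9]) to be applied to the return, which is not monotone. A second step turns this influence bound into a bound on absolute rewards. A third, the "sprinkling" device of percolation theory, makes the bound almost sure and uniform over policies. Related bounds, which we do not use, are known for the concentration of monotone functions of independent variables [1] and for the influences of polynomial threshold functions [10].

Section 2 gives the formulation and section 3 the main theorem. Section 4 shows that $\sqrt\kappa$ cannot be improved, and that well-chosen delays turn every process with $\rho<1<\rho^*$ into a counterexample like Harrison's. Section 5 contains a queueing example and remarks on the assumptions.

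## 2. Decision Processes with Delayed Transitions

The state space $S$ is countable. In state $s$ an action $a$ is chosen from a finite set $A_s$, and a real reward $r(s,a)$ is received. Let $F$ be the set of decision rules, and for $f\in F$ let $r(f)$ be the vector with components $r(s,f(s))$. With interest rate $\gamma>0$ and transition time $\tau$, put

$$q(t|s,a)=\mathbb E\left[e^{-\gamma\tau};\ \text{the next state is }t\mid s,a\right].$$

In discrete time $q=\beta p$, where $\beta$ is the discount factor and $p$ the transition probability.

**Assumptions:**

(i) There is $0<\beta<1$ such that $\sum_t q(t|s,a)\le\beta$ for all $s$ and $a$.

(ii) There is $D<\infty$ such that, for each $s$ and $a$, $q(t|s,a)>0$ for at most $D$ states $t$.

Fix $0<\theta<1$. A *delay pattern* is a vector $c\in[\theta,1]^S$. Under $c$, each transition into $t$ is lengthened by the time $\gamma^{-1}\log(1/c(t))$. The pattern $c=1$ gives the original process. Define

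$$Q_c(f)(s,t)=q(t|s,f(s))\,c(t),\qquad G_c(f)=\sum_{n\ge0}Q_c(f)^n .$$

The *weight of a path* is the product of the entries of $Q_c(f)$ along it. Thus $G_c(f)(s,t)$ is the total weight of the paths from $s$ to $t$, and the row sums of $G_c(f)$ are at most $(1-\beta)^{-1}$.

The return of the stationary policy using $f$ is

$$V_c(f)=\sum_{n\ge0}Q_c(f)^n r(f),$$

provided the series converges. By (ii), each component of each term is a finite sum involving finitely many coordinates of $f$ and $c$. We may therefore define Borel functions of $c$, with values in $[\beta,\infty]$, by

$$\rho(c)=\max\Big\{\beta,\ \sup_s\limsup_{n\to\infty}\ \max_f\big|Q_c(f)^nr(f)(s)\big|^{1/n}\Big\},$$

$$\rho^*(c)=\max\Big\{\beta,\ \sup_s\limsup_{n\to\infty}\ \max_f\big(Q_c(f)^n|r(f)|(s)\big)^{1/n}\Big\}.$$

Clearly $\rho\le\rho^*$ and $\theta\rho^*(1)\le\rho^*(c)\le\rho^*(1)$. If $\rho(c)<1$, the returns converge geometrically at each state, uniformly in $f$, and $V_c(f)=r(f)+Q_c(f)V_c(f)$.

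Harrison's signed condition is that $q=\beta p$ and that, for some $d<\infty$, the transition matrices $P(f)$ satisfy

$$\|P(f)r(g)-r(f)\|\le d\quad\text{for all }f,g\in F, \tag{H}$$

where $\|\cdot\|$ is the supremum norm. It gives $\|P(f)^nr(f)-r(f)\|\le nd$, and hence $\rho(1)=\beta$.

A *weight function of modulus $\alpha$* is a finite vector $w\ge1$ such that $|r(f)|\le w$ and $Q_c(f)w\le\alpha w$ for all $f$. If one exists with $\alpha<1$, the optimal return operator $T_cU=\max_f[r(f)+Q_c(f)U]$ is a contraction in the norm $\sup_s|U(s)|/w(s)$. Every policy then has a finite return, a stationary policy is optimal, and successive approximations converge [8, 14]. Our first lemma is standard (compare [5]).

**Lemma 1:** $\rho^*(c)$ is the infimum of those $\alpha>\beta$ for which a weight function of modulus $\alpha$ exists.

**Proof:** Given $w$, we have $Q_c(f)^n|r(f)|\le\alpha^nw$, so $\rho^*(c)\le\alpha$.

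Conversely let $\alpha>\rho^*(c)$. Let $w_k$ be the optimal return for the matrices $\alpha^{-1}Q_c(f)$ and the bounded rewards $\min(1+|r|,k)$. By the theory for bounded rewards ([2], or [4, section 2]), $w_k$ is the return of a stationary policy, and

$$w_k\ge\min(1+|r(f)|,k)+\alpha^{-1}Q_c(f)w_k\quad\text{for all }f .$$

The first fact gives $w_k(s)\le\sum_n\alpha^{-n}[\beta^n+\max_fQ_c(f)^n|r(f)|(s)]<\infty$. The increasing limit of the $w_k$ is therefore a weight function of modulus $\alpha$. Q.E.D.

When $f$ is fixed we drop it from the notation. We write $Q,G,V$ for the quantities belonging to $c$, and $Q',G',V'$ for those belonging to $c'$.

**Lemma 2:** Suppose that $c$ and $c'$ agree outside a finite set $H$. Then $\rho(c)=\rho(c')$ and $\rho^*(c)=\rho^*(c')$. If $\rho(c)<1$, then for each $f$

$$V'-V=G'(Q'-Q)V, \tag{1}$$

and this vector is bounded.

**Proof:** We have

$$Q'^{\,n}r=Q^nr+\sum_{k=0}^{n-1}Q'^{\,k}(Q'-Q)Q^{n-1-k}r .$$

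The $k$th summand has norm at most $\beta^{k+1}\max_{x\in H}|Q^{n-1-k}r(x)|$. For each $\alpha>\rho(c)$ it follows that $Q'^{\,n}r(s)=O(n\alpha^n)$, uniformly in $f$. Thus $\rho(c')\le\rho(c)$, and equality follows by symmetry. The same argument applies to $|r|$. If $\rho(c)<1$, the same bound justifies summing over $n$, which gives (1). Finally $\|(Q'-Q)V\|\le\beta\max_H|V|$. Q.E.D.

Put $K=[\theta(1-\beta)]^{-1}$, and let $\operatorname{sgn}0=+1$.

**Lemma 3:** Suppose that $c$ and $c'$ differ only at $x$.

a) $K^{-1}G\le G'\le KG$ entrywise.

b) If $\rho(c)<1$, then $\operatorname{sgn}V'(x)=\operatorname{sgn}V(x)$, and for every $s$

$$V'(s)-V(s)=\frac{c'(x)-c(x)}{c'(x)}\,(G'-I)(s,x)\,V(x). \tag{2}$$

**Proof:** Cut each path from $s$ to $t$ at its first and last visits to $x$ at positive times, if it has any. This gives $G(s,t)=g_0+c(x)G(x,x)g_1$, where $g_0,g_1\ge0$ do not depend on $c(x)$. Since $\theta\le c(x)G(x,x)\le(1-\beta)^{-1}$, part (a) follows.

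Formula (2) follows from (1) and $G'Q'=G'-I$. For the claim about signs we may assume $c'(x)\ge c(x)$. Then (2) with $s=x$ shows that $V'(x)$ is a positive multiple of $V(x)$. Q.E.D.

## 3. Random Delays

Let $B_n(s,f)$ be the set of states reachable from $s$ in at most $n$ transitions under $f$. It does not depend on $c$. The *growth rate* of the process is

$$\kappa=\sup_s\limsup_{n\to\infty}\ \max_f|B_n(s,f)|^{1/n}.$$

By (ii), $1\le\kappa<\infty$. If $S\subset\mathbb Z^k$ and the jumps are bounded, then $\kappa=1$.

A rule $f$ and an initial state $s$ are fixed from here through Theorem 6.

**Lemma 4:** Let $\rho(c)<1$, let $H$ be finite, and for each $x\in H$ let $\theta\le c^-(x)\le c^+(x)\le1$. For $\sigma\in\{-1,+1\}^H$, let $c_\sigma$ equal $c$ outside $H$, and equal $c^-(x)$ or $c^+(x)$ at $x\in H$ according to the sign $\sigma_x$. Put

$$u_x(\sigma)=\sigma_x\operatorname{sgn}V_{c_\sigma}(x).$$

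Then $\sigma\mapsto u(\sigma)$ is a bijection of $\{-1,+1\}^H$.

**Proof:** Suppose that $u(\sigma)=u(\sigma')$, and let $V,V'$ be the two returns. Wherever $\sigma_x\ne\sigma'_x$, one of $V(x),V'(x)$ is negative and the other is not. At all other states $c_\sigma(x)=c_{\sigma'}(x)$. In both cases

$$|c_\sigma(x)V(x)-c_{\sigma'}(x)V'(x)|\le|V(x)-V'(x)| .$$

Subtracting the equations satisfied by $V$ and $V'$ gives

$$V(t)-V'(t)=\sum_xq(x|t,f(t))\,[c_\sigma(x)V(x)-c_{\sigma'}(x)V'(x)] .$$

Hence $\|V-V'\|\le\beta\|V-V'\|$. This norm is finite by Lemma 2, so $V=V'$, and therefore $\sigma=\sigma'$. Q.E.D.

Now let $c$ be random with independent coordinates, and let $\tilde c$ be an independent copy. Write $c^x$ for $c$ with $c(x)$ replaced by $\tilde c(x)$. It has the same distribution as $c$.

**Lemma 5:** Suppose that $\rho(c)<1$ almost surely. Let $\varphi:\mathbb R\to[-1,1]$ be non-decreasing, and put $h(c)=\varphi(V_c(s))$. Then for every finite $H$,

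$$\sum_{x\in H}\mathbb E\,|h(c)-h(c^x)|\le2\sqrt{|H|}.$$

**Proof:** Condition on $c$ outside $H$, and on the minimum $c^-(x)$ and maximum $c^+(x)$ of $c(x),\tilde c(x)$ for each $x\in H$. Then $c=c_\sigma$ with $\sigma$ uniform (break ties by fair coins), and $c^x$ is obtained by reversing $\sigma_x$.

By Lemma 3(b), this reversal changes the sign of $u_x$, and $[h(c)-h(c^x)]u_x\ge0$. The conditional expectation of $|h(c)-h(c^x)|$ is therefore $2\mathbb E_\sigma[hu_x]$. By Lemma 4 the $u_x$ are independent fair signs, so

$$\sum_{x\in H}\mathbb E_\sigma[hu_x]\le\mathbb E_\sigma\Big|\sum_{x\in H}u_x\Big|\le\sqrt{|H|}.$$

Q.E.D.

The next result is the central estimate. It says that a return which is usually small cannot conceal absolute rewards much larger than the square root of the number of states involved.

**Theorem 6:** Let $c$ have independent coordinates, with $\rho(c)<1$ almost surely. Suppose that for some $0<\varepsilon\le1$,

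$$\Pr[\,|c(x)-\xi|\ge\varepsilon\,]\ge\varepsilon\quad\text{for all }x\in S,\ \xi\in\mathbb R. \tag{3}$$

Put $\eta=\varepsilon/[24(D+1)K^2]$ and $C=384K/\varepsilon^2$. If $M>0$ satisfies $\Pr[\,|V_c(s)|>M\,]\le\eta$, then for each $n$, with probability at least $3/4$,

$$\sum_{x\in B_n(s,f)}G_c(s,x)\,|r(x)|\le CM\sqrt{|B_{n+1}(s,f)|}. \tag{4}$$

**Proof:** Denote the left side of (4) by $Z$. It is either zero for every $c$ or positive for every $c$, and we assume the latter. Let $H=B_{n+1}(s,f)$, let $\Gamma=\{c:|V_c(s)|\le M\}$, and put

$$g(y)=G_c(s,y)\,|V_c(y)| .$$

Call $y$ *heavy* if $g(y)>2MK/\varepsilon$, and *light* otherwise. On $\Gamma$ the state $s$ is light, since $g(s)\le M/(1-\beta)$.

Let $J_y$ be the event $|\tilde c(y)-c(y)|\ge\varepsilon$. By (3), its conditional probability given $c$ is at least $\varepsilon$. By Lemma 3,

$$|V_{c^y}(s)-V_c(s)|\ge\varepsilon g(y)/K\quad\text{on }J_y,\text{ for }y\ne s. \tag{5}$$

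*Light states.* Let $Y$ be the sum of $g(y)$ over the light $y\in H$. Apply Lemma 5 with $\varphi(v)$ equal to $v/(3M)$ truncated to $[-1,1]$. If $c\in\Gamma$, the state $y\ne s$ is light, and $J_y$ occurs, then (5) gives

$$|h(c)-h(c^y)|\ge\frac{\min\{\varepsilon g(y)/K,\ 2M\}}{3M}=\frac{\varepsilon g(y)}{3MK}.$$

Taking expectations, summing over $y$, and adding the term for $s$, we obtain

$$\mathbb E[1_\Gamma Y]\le\frac{6MK}{\varepsilon^2}\sqrt{|H|}+\frac{2MK}{\varepsilon}\le\frac{8MK}{\varepsilon^2}\sqrt{|H|}. \tag{6}$$

*Heavy states.* Define a probability distribution on $B_n(s,f)$ by

$$\nu_c(x)=G_c(s,x)|r(x)|/Z .$$

By Lemma 3(a), $\nu_c(x)\le K^2\nu_{c^y}(x)$ for all $x$ and $y$. If $c\in\Gamma$, the state $y$ is heavy, and $J_y$ occurs, then (5) shows that $c^y\notin\Gamma$. Therefore

$$\varepsilon\,\mathbb E\big[1_\Gamma\,1_{\{y\text{ heavy}\}}\,\nu_c(x)\big]\le K^2\,\mathbb E\big[1_{\{c^y\notin\Gamma\}}\,\nu_{c^y}(x)\big]=K^2\,\mathbb E\big[1_{\{c\notin\Gamma\}}\,\nu_c(x)\big].$$

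Call $x\in B_n(s,f)$ *bad* if $x$ or one of its immediate successors under $f$ is heavy, and *good* otherwise. Sum the last inequality over these at most $D+1$ states $y$, and then over $x$. This gives

$$\mathbb E[1_\Gamma\,\nu_c(\text{bad states})]\le(D+1)K^2\eta/\varepsilon=1/24. \tag{7}$$

*Conclusion.* We have $\Pr[c\notin\Gamma]\le\eta\le1/12$. By (6), (7) and Markov's inequality, with probability at least $1-3/12$ both

$$Y\le96MK\varepsilon^{-2}\sqrt{|H|}\qquad\text{and}\qquad\nu_c(\text{bad states})\le1/2$$

hold. Now $|r|\le|V|+Q|V|$ and $GQ\le G$. A good state and all its immediate successors are light members of $H$. On the event just described, therefore,

$$\frac Z2\le\sum_{x\text{ good}}G(s,x)\Big[|V(x)|+\sum_yQ(x,y)|V(y)|\Big]\le2Y ,$$

which gives (4). Q.E.D.

We now specify the distribution of the delays.

**Assumption (iii):** The $c(x)$, $x\in S$, are independent, with a common distribution $\mu$ on $[\theta,1]$ that is not a point mass.

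**Theorem 7:** Under (i)–(iii), $\rho(c)$ and $\rho^*(c)$ are almost surely equal to constants $\rho$ and $\rho^*$, and

$$\rho\le\rho^*\le\sqrt\kappa\,\rho .$$

**Proof:** Constancy follows from Lemma 2 and Kolmogorov's zero-one law. Only the last inequality remains, and we may suppose $\rho<\infty$. For $\alpha>\rho$, replacing $q$ and $\beta$ by $q/\alpha$ and $\beta/\alpha$ preserves (i), (ii) and $\kappa$, and divides both rates by $\alpha$. So it suffices to show that $\rho<1$ implies $\rho^*\le\sqrt\kappa$.

Fix $s$ and $0<\delta<1$. Independently of $c$, form a random set $R$ that contains each state independently with probability $\delta$. Obtain $c'$ from $c$ by drawing the coordinates in $R$ afresh from $\mu$. Then $c'$ has the same distribution as $c$. Hence, for almost every $c$, we have $\rho(c')<1$ with conditional probability one. Fix such a $c$. All probabilities below are conditional on it.

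Since $\mu$ has two distinct points of support, there is $\varepsilon_0>0$ such that $\mu\{v:|v-\xi|\ge\varepsilon_0\}\ge\varepsilon_0$ for every $\xi$. The coordinates of $c'$ are independent, and they satisfy (3) with $\varepsilon=\delta\varepsilon_0$. The variable

$$\sum_n\max_f|Q_{c'}(f)^nr(f)(s)|$$

is almost surely finite, and it dominates every $|V_{c'}(f)(s)|$. A single number $M$ therefore satisfies the hypothesis of Theorem 6 for all $f$. So for each $f$ and $n$,

$$\Pr\Big[Q_{c'}(f)^n|r(f)|(s)\le CM\sqrt{|B_{n+1}(s,f)|}\Big]\ge3/4. \tag{8}$$

Let $n\ge1$ and $W=Q_c(f)^n|r(f)|(s)$, and suppose $W>0$. Give each path $s,x_1,\dots,x_n$ a probability equal to its weight under $c$ multiplied by $|r(f)(x_n)|/W$. Let $X$ be the mean, under this distribution, of the number of indices $j$ with $x_j\in R$. Then $\mathbb EX=\delta n$, so $X\le2\delta n$ with probability at least $1/2$. Since $c'\ge\theta c$ on $R$ and $c'=c$ elsewhere, Jensen's inequality gives

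$$Q_{c'}(f)^n|r(f)|(s)\ge W\theta^{X}.$$

The event $X\le2\delta n$ must intersect the event in (8). Consequently

$$Q_c(f)^n|r(f)|(s)\le CM\,\theta^{-2\delta n}\sqrt{|B_{n+1}(s,f)|}.$$

This inequality concerns only the fixed pattern $c$, and it holds for every $f$ and every $n\ge1$. Maximize over $f$ and take $n$th roots. Letting $s$ range over $S$ and $\delta$ tend to zero along a sequence, we conclude that $\rho^*\le\sqrt\kappa$. Q.E.D.

By a *mixed policy* we mean one that draws a stationary policy at time zero from a countable list. Its return is the series of its expected discounted rewards at successive transitions.

**Corollary 8:** Assume (i)–(iii).

a) If $\rho<\kappa^{-1/2}$, then almost surely a weight function of modulus less than one exists. If $\kappa=1$, such a function exists almost surely if and only if $\rho<1$.

b) If $\rho^*>\sqrt\kappa$, and in particular if $\theta\rho^*(1)>\sqrt\kappa$, then almost surely the return of some mixed policy diverges at some initial state.

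c) Suppose that all transition times are at least $\tau_0>0$, and that with positive probability every mixed policy has a convergent return at every state. Then almost surely the delayed process has a weight function of modulus less than one at every interest rate $\gamma'>\gamma+(\log\kappa)/(2\tau_0)$.

**Proof:** Part (a) follows from Theorem 7 and Lemma 1.

In (b), Theorem 7 gives $\rho(c)>1$ almost surely. There are then a state $s$ and rules $f_n$ such that $Q_c(f_n)^nr(f_n)(s)$ is unbounded. The bounded linear functionals

$$b\mapsto\sum_kb_k\,Q_c(f_k)^nr(f_k)(s)$$

on $\ell^1$ thus have unbounded norms. By the uniform boundedness principle they are unbounded at some $b$. Passing to the positive or negative part and normalizing, we may take $b$ to be a probability vector. It defines the required policy.

In (c), part (b) gives $\rho^*\le\sqrt\kappa$. By Lemma 1 there is a weight function of every modulus above $\sqrt\kappa$. Raising the interest rate to $\gamma'$ multiplies each entry of $Q_c(f)$ by at most $e^{-(\gamma'-\gamma)\tau_0}<\kappa^{-1/2}$. Q.E.D.

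## 4. Sharpness and Non-Random Delays

We first show that the factor $\sqrt\kappa$ is best possible, even within Harrison's class. The case $\kappa=2$, $m=1$ of the construction below is the tree of [4, section 5], with a reward of the same form.

**Theorem 9:** Let $\mu$ be as in (iii), let $\kappa>1$, and let $1<\zeta<\sqrt\kappa$. There is a process with one action in each state and growth rate $\kappa$, satisfying (i), (ii) and (H) with $d=0$, for which $\rho^*>\zeta\rho$ and $\rho<1<\rho^*$.

**Proof:** Let $\ell_j=\lfloor j\log_2\kappa\rfloor$. Choose $\Lambda\ge3$ so large that $\lambda=\Lambda^{\log_2\kappa}$ satisfies $\theta\lambda>\sqrt\kappa$, and let $m$ be a positive integer.

The states are triples $(j,I,k)$ with $j\ge0$, $I\in\{-1,+1\}^{\ell_j}$ and $1\le k\le m$. From $(j,I,k)$ the process moves to a uniformly chosen state $(j+1,I',k')$ in which $I'$ extends $I$. Let $q=\beta p$ and

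$$r(j,I,k)=\sum_{i=1}^{\ell_j}I_i\Lambda^i .$$

Then $Pr=r$, the branching is bounded, and the growth rate is $\kappa$.

Let $b(j,I)$ be the average of $c(j,I,k)$ over $k$. These averages are independent copies of a variable $b\in[\theta,1]$. Fix an initial state $s$ at level $j_0$. Let $I$ be a uniformly chosen extension of its string to length $\ell_{j_0+n}$, and write $\langle\cdot\rangle$ for the average over $I$. Let $\Pi(I)$ be the product of the $n$ averages met along $I$ at levels $j_0+1,\dots,j_0+n$. Then

$$Q_c^nr(s)=\beta^n\sum_{i\le\ell_{j_0+n}}\Lambda^i\,\langle I_i\Pi(I)\rangle .$$

To estimate $\mathbb E\langle I_i\Pi(I)\rangle^2$, take two independent strings $I$ and $I'$. The expectation over $c$ of $\Pi(I)\Pi(I')$ is at most $(\mathbb Eb^2)^n$, and it depends only on the first position at which the strings differ. Given that position, if it precedes $i$, then $I_iI'_i$ has mean zero. The probability that the strings agree at all positions before $i$ is at most $2^{\ell_{j_0}+1-i}$. Hence

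$$\mathbb E\langle I_i\Pi(I)\rangle^2\le2^{\ell_{j_0}+1-i}\,(\mathbb Eb^2)^n .$$

By the triangle inequality, the $L^2$ norm of $Q_c^nr(s)$ is $O(\alpha^n)$, where $\alpha=\beta\lambda(\mathbb Eb^2/\kappa)^{1/2}>\beta$. Chebyshev's inequality and the Borel–Cantelli lemma give $\rho\le\alpha$.

On the other hand, $|r|\ge\Lambda^{\ell_j}/2$ at level $j$ once $\ell_j\ge1$. Taking $j_0=0$ and $n$ large, Jensen's inequality gives

$$Q_c^n|r|(s)\ge\tfrac12\,\beta^n\Lambda^{\ell_n}\exp\langle\log\Pi(I)\rangle .$$

The exponent is a sum of $n$ independent, uniformly bounded variables, one for each level, each with mean $\mathbb E\log b$. By the strong law, $\rho^*\ge\beta\lambda\exp(\mathbb E\log b)$. Thus

$$\frac{\rho^*}{\rho}\ge\sqrt\kappa\ \frac{\exp(\mathbb E\log b)}{(\mathbb Eb^2)^{1/2}} .$$

As $m\to\infty$, $b$ converges in probability to the mean of $\mu$, so the last fraction tends to one. Fix $m$ with $\rho^*>\zeta\rho$. Both rates are proportional to $\beta$ and at least $\beta$, so $\beta\in(0,1)$ can be chosen to make $\rho<1<\rho^*$. Q.E.D.

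Some cancellation can therefore survive random delays whenever $\kappa>1$. Our last result shows that it does not survive well-chosen ones. A single delay length, as short as we please, is enough.

**Theorem 10:** Assume (i) and (ii), and suppose that $\rho(1)<1<\rho^*(1)$. For each $0<\theta<1$ there is a state $s$ such that the patterns $c$ with

$$\sup_N\ \max_f\ \sum_{n<N}Q_c(f)^nr(f)(s)=+\infty$$

form a dense $G_\delta$ subset of $\{\theta,1\}^S$ in the product topology. For these patterns the successive approximations $T_c^N0(s)$ are unbounded above.

**Proof:** Choose $0<\delta<1$ so that $z=\theta^\delta$ satisfies $z\rho^*(1)>1$. Write $G_c^z(f)=\sum_nz^nQ_c(f)^n$. There is a state $s$ with $\sup_fG_1^z(f)|r(f)|(s)=\infty$.

For each $M$, the patterns for which some displayed partial sum exceeds $M$ form an open set. By Baire's theorem it suffices to show that this set is dense. So let $c$ equal one outside a finite set $H_0$ containing $s$. We will make some return at $s$ arbitrarily large by changing $c$ at finitely many states outside $H_0$.

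By Lemma 2, $\rho(c)<1$. By Lemma 3(a), applied to $zq$, we still have $\sup_fG^z_c(f)|r(f)|(s)=\infty$. We now omit $c$ and $f$ from the notation. From $|r|\le|V|+Q|V|$ we get

$$G^z|r|\le(1+z^{-1})\,G^z|V| .$$

Write $|V|=V+2V^-$, where $V^-=\max(-V,0)$. The quantity $Q^nV(s)$ is a tail of the series for $V(s)$, so it is bounded uniformly in $n$ and $f$. It follows that $\sup_fG^zV^-(s)=\infty$. Also $V$ is bounded on $H_0$, uniformly in $f$. Hence for any $L$ there are a rule $f$ and a finite set $H$, disjoint from $H_0$, such that $V<0$ on $H$ and

$$\sum_{x\in H}G^z(s,x)|V(x)|>L .$$

Let $R$ contain each state of $H$ independently with probability $\delta$. Let $c'=\theta$ on $R$ and $c'=c$ elsewhere. By (1),

$$V'(s)-V(s)=(1-\theta)\sum_{x\in R}(G'Q)(s,x)\,|V(x)| .$$

Consider a path from $s$ that first reaches $x$ at its last step, say step $n$. It contributes to $(G'Q)(s,x)$ its weight under $c$ multiplied by $\theta^X$, where $X$ counts its earlier visits to $R$. Given $x\in R$, the mean of $X$ is at most $\delta n$, so the mean of $\theta^X$ is at least $z^n$. Summing over such paths,

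$$\mathbb E[(G'Q)(s,x)\mid x\in R]\ge\frac{G^z(s,x)}{G^z(x,x)}\ge(1-\beta)\,G^z(s,x).$$

Thus $V'(s)-V(s)\ge\delta(1-\theta)(1-\beta)L$ for some choice of $R$. Since $V(s)$ is bounded uniformly in $f$, a large $L$ gives $V'(s)>M$. Some partial sum then exceeds $M$ as well.

The last assertion holds because $T_c^N0$ dominates the $N$-term partial sum of every stationary policy. Q.E.D.

## 5. Additional Remarks

The loss of cancellation can be seen in a single queue. Let $S=\{0,1,2,\dots\}$. From $x$ the queue moves to $x+2$ with probability $1/3$, and to $\max(x-1,0)$ with probability $2/3$. Let $r(x)=(-2)^x$. Then $Pr=r$ except at the origin, where the difference is one. Condition (H) holds, and the return is finite for every $\beta<1$. By Lemma 2 it stays finite when finitely many states are delayed. However, $P|r|\ge\frac53|r|$ and $\kappa=1$. If $\beta\theta>3/5$, Corollary 8(b) shows that under any distribution allowed by (iii), the return almost surely diverges at some initial state.

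We have attached each delay to the state being entered, as Harrison's example does. Under (H) it may equally be attached to the state being left, so that each transition time is known before the transition occurs. The matrices are then $\tilde Q=\operatorname{diag}(c)\,Q_1$, and

$$\tilde Q^n=\operatorname{diag}(c)\,Q_c^{n-1}Q_1 .$$

Since $\|Q_1r-\beta r\|\le\beta d$ and $Q_c|r|\le Q_1|r|\le\theta^{-1}Q_c|r|$, both growth rates are the same as before. Theorems 7 and 9 therefore apply to this model too.

It matters that a state keeps its delay from one visit to the next. If a fresh delay were drawn at every visit, the effect would be to replace $c$ by a constant, and a process satisfying (H) would merely acquire a smaller discount factor. The delays need not be deterministic, however. The number $c(x)$ may be the expected discount over a random delay whose distribution is assigned to $x$ once and for all.

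Finally, three limitations should be noted. Theorem 7 compares exponential rates, so it does not decide convergence when $\rho=1$. Corollary 8(b) denies that every policy has a finite return, but the decision-maker may be able to avoid the offending policies. And the proof of Theorem 6 uses both bounded branching and bounded delays, through the constants $D$ and $K$. We do not know whether either assumption can be removed.
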